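# Universality of Second-Order Stochastic Dominance Constraints Induced by Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollmer, Gotzes, and Schultz showed that the feasible set of a second-order dominance constraint with mixed-integer recourse is a closed multifunction of the underlying probability measure. We prove converses. For any numbers of parameters and decisions we give one fixed model with simple integer recourse and independent normal right-hand sides, whose means depend linearly on the parameters. By the choice of the benchmark alone, with unbounded support allowed, its feasible set mapping becomes any prescribed closed multifunction between two cubes. A local version, on a hyperplane in the space of the rows with positive shadow price, holds for every complete pure integer recourse with integral data and finite, unbounded value function, and for almost every covariance matrix. If the measures may be chosen freely, smooth densities on a cube and a fixed two-point benchmark suffice.

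**Key Words.** Stochastic integer programming, stochastic dominance, stability, universality.

**AMS subject classifications.** 90C15, 90C11, 90C31, 60E15.

## 1 Introduction

Since dominance constraints entered stochastic programming in [7], their behaviour under perturbations of the data has received continued attention, see [1, 3, 5, 6, 9, 10, 13]. For integrable random costs, $Y$ dominates $Y'$ to second order ($Y\succeq_2Y'$) iff $\mathbb E[Y-\eta]_+\le\mathbb E[Y'-\eta]_+$ for all $\eta\in\mathbb R$.

Gollmer, Gotzes, and Schultz [9] impose this relation on the two-stage costs
$$f(x,z):=c^\top x+\Phi(z-Tx),$$
where $\Phi$ is the value function of a mixed-integer linear program with $s$ rows. If $z$ has law $\mu$ and the benchmark $a$ has law $\nu$, their model reads
$$\min\{g(x):x\in C(\mu,\nu)\},\qquad C(\mu,\nu):=\{x\in X:f(x,z)\succeq_2a\},\tag{1}$$
with $X\subseteq\mathbb R^m$.

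Their main structural result says that $\mu\mapsto C(\mu,\nu)$ is closed, i.e., has a closed graph, with respect to weak convergence [9, Proposition 2.2]. For compact $X$ and lower semicontinuous $g$, the optimal value is therefore lower semicontinuous. Without integer variables the feasible sets are also convex [9, Remarks 2.4 and 2.6]. Analogous results are known for first-order dominance [10] and for bilevel models [1].

There are reasons to expect more when the distributions are smooth. Under convexity or regularity conditions, dominance constraints obey quantitative stability estimates [3, 5, 6, 13]. In mean-risk models, a density removes the discontinuities caused by integer recourse [2]. Expected mixed-integer recourse functions are even close to convex when the densities have small total variation [15].

We show that, for (1), closedness cannot be improved even if $\mu$ is normal and only its mean moves. Consider a fixed stock that is divided among several locations with independent normal demands, and let the cost be the number of additional unit batches required. Suppose the variances are linearly independent over $\mathbb Q$. Then every closed set of allocations within a cube of side less than one is the feasible set in that cube for some benchmark. Already with three locations, every lower semicontinuous function from $[0,\frac12]$ to $[0,\frac12]$ occurs as the optimal value along a line of mean vectors (Propositions 3.4 and 3.5). Locally, the effect is present for general integer recourse and almost all covariances (Proposition 3.3). We know of no earlier converse to the closedness theorem.

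The cause is that integrality is not averaged out in the upper tail. After normalization, the expected excess over a high threshold approaches a translate of a periodic sum of Gaussians. As the threshold grows, the translation runs densely through a torus, so individual thresholds can remove small sets at arbitrary places.

We use Gomory's asymptotic periodicity [11], which is also the basis of [15]. Obtaining universality from Kronecker's theorem is an idea familiar from Voronin's work on the zeta function [16].

Section 2 derives the tail asymptotics, and Section 3 contains the results for normal distributions. In Section 4 the benchmark is fixed and the measures are chosen instead.

## 2 Structural Properties

In this section and the next, we consider the integer recourse function
$$\Phi(t):=\min\{q^\top y:Wy\ge t,\ y\in\mathbb Z_+^{\bar m}\}$$
and assume

(A1) (complete recourse) $W$ and $q$ are integral, and the program is feasible for all $t\in\mathbb R^s$,

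(A2) (nontrivial dual) $D:=\{d\in\mathbb R_+^s:W^\top d\le q\}$ contains a nonzero vector.

After adding continuous surplus variables, this is a special case of the setting in [9]. By (A1), $D$ is a polytope. The proximity theorem of [4] bounds the distance between optimal solutions of an integer program and its linear relaxation independently of the right-hand side. Hence there is a constant $\beta$ with
$$0\le\Phi(t)-\max_{d\in D}d^\top t\le\beta\qquad\forall t\in\mathbb R^s.\tag{2}$$
In particular, (A2) just says that $\Phi$ is finite and unbounded.

Let $\Sigma$ be positive definite and $\xi\sim\mathcal N(0,\Sigma)$. Put
$$F(u,\eta):=\mathbb E[\Phi(\xi+u)-\eta]_+,\qquad A_\nu(\eta):=\int[a-\eta]_+\,\nu(da).$$
Being a Gaussian convolution, $F(\cdot,\eta)$ is real analytic. Let $\mathcal P_1(\mathbb Z)$ denote the probability measures on $\mathbb Z$ with finite first moment. For $\nu\in\mathcal P_1(\mathbb Z)$, both $F(u,\cdot)$ and $A_\nu$ are affine between consecutive integers. Thus $\Phi(\xi+u)\succeq_2a$ holds iff $u$ belongs to
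$$\mathcal A(\nu):=\{u\in\mathbb R^s:F(u,k)\le A_\nu(k)\ \ \forall k\in\mathbb Z\}.$$

We call a compact set $U\subset\mathbb R^s$ *free* if each closed subset of $U$ equals $U\cap\mathcal A(\nu)$ for some $\nu\in\mathcal P_1(\mathbb Z)$. The empty subset is always obtained, from a point mass at an integer below $\min_{u\in U}\mathbb E\Phi(\xi+u)$.

The link with (1) is as follows. If $c^\top x$ is constant on $X$ and $\nu'$ is the translate of $\nu$ by this constant, then
$$C(\mathcal N(\theta,\Sigma),\nu')=\{x\in X:\theta-Tx\in\mathcal A(\nu)\}.\tag{3}$$
Suppose that $(\theta,x)\mapsto\theta-Tx$ maps a compact set $\Theta\times X$ injectively onto a free set. By (3), every closed multifunction $\Theta\to2^X$ is then the feasible set mapping for some benchmark.

Our benchmarks come from the standard construction of least upper bounds in the increasing convex order, cf. [14].

**Lemma 2.1** *For each nonempty compact $V\subset\mathbb R^s$ there is $\nu_V\in\mathcal P_1(\mathbb Z)$ with $A_{\nu_V}(k)=\max_{u\in V}F(u,k)$ for all $k\in\mathbb Z$.*

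**Proof:** The sequence $A(k):=\max_{u\in V}F(u,k)$ is convex and nonincreasing. By (2), $\sup_{u\in V}|\Phi(\xi+u)|$ has an integrable majorant. Hence $A(k)\to0$ as $k\to\infty$, and $A(k)+k$ has a finite limit as $k\to-\infty$.

The differences $A(k)-A(k+1)$ thus decrease from $1$ to $0$. They are the probabilities $\mathbb P[a>k]$ for an integer-valued random variable $a$. Summation gives $\mathbb E[a-k]_+=A(k)$. Since $\mathbb E\max\{a,k\}=A(k)+k$ stays bounded as $k\to-\infty$, the variable $a$ is integrable. $\square$

Fix a vertex $d\ne0$ of $D$, write $W_j$ for the columns of $W$, and let
$$J:=\{i:d_i>0\},\qquad B:=\{j:d^\top W_j=q_j\}.$$
Consider the relaxation
$$\Psi(t):=\min\{q^\top y:(Wy)_J\ge t_J,\ y\in\mathbb Z^{\bar m},\ y_j\ge0\ \ \forall j\notin B\}.$$
It depends on $\lceil t_J\rceil$ only. Let $Q$ be the matrix with columns $W_j$, $j\in B$, and $-e_i$, $i\notin J$. These are the normals of the constraints of $D$ that are active at $d$. So they generate a lattice $\mathcal M$ of rank $s$, and their conic hull $\mathcal K$ is the normal cone of $D$ at $d$.

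The next lemma is a form of Gomory's theorem [11]. We include a proof that covers degenerate vertices.

**Lemma 2.2** *The function $\Psi(t)-d^\top t$ is bounded and $\mathcal M$-periodic. There is a constant $\beta'$ such that, with $d'$ running through the other vertices of $D$,*
$$0\le[\Phi(t)-k]_+-[\Psi(t)-k]_+\le\sum_{d'\ne d}[d'^\top t+\beta'-k]_+\qquad\forall t\ \forall k.\tag{4}$$

**Proof:** For $y$ feasible in the relaxation, $q^\top y\ge d^\top Wy\ge d^\top t$. Hence $d^\top t\le\Psi(t)\le\Phi(t)$.

Let $v=Q\lambda$ with $\lambda$ integral, and let $\lambda_B$ be the $B$-part of $\lambda$, extended by zeros. The map $y\mapsto y+\lambda_B$ shows that $\Psi(t+v)=\Psi(t)+d^\top v$. This gives periodicity and, together with (2), boundedness.

We claim that, for some $R$, $\Phi(t)=\Psi(t)$ whenever the ball of radius $R$ around $t$ lies in $\mathcal K$. Write $t=t^0+v$ with $v\in\mathcal M$ and $t^0$ in a fixed bounded set. An optimal $y^0$ for $\Psi(t^0)$ can be taken from a finite list. So all components of $y^0$ and $Wy^0-t^0$ are at least $-N_0$ for a fixed integer $N_0$. There are finitely many vectors of $\mathcal M$ of the form $Q\lambda$ with $0\le\lambda\le\mathbf 1$. They have integral representations with coefficients at least $-N_1$ for a fixed integer $N_1$.

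If $R$ is large, then $v-(N_0+N_1)Q\mathbf 1=Q\lambda'$ with a real vector $\lambda'\ge0$. Round $\lambda'$ down and represent the remainder integrally. This gives $v=Q\lambda$ with an integral $\lambda\ge N_0\mathbf 1$. Then $y:=y^0+\lambda_B\ge0$ and
$$Wy-t=Wy^0-t^0+\sum_{i\notin J}\lambda_ie_i\ge0,\qquad q^\top y=\Psi(t^0)+d^\top v=\Psi(t).$$
This proves the claim.

If $\Phi(t)\neq\Psi(t)$, then $t$ is within distance $R$ of a point outside $\mathcal K$. Thus $d^\top t\le d'^\top t+R\|d-d'\|$ for some vertex $d'\ne d$. Now (2) yields $\Phi(t)\le\max_{d'\ne d}d'^\top t+\beta'$, and (4) follows. $\square$

Assume $|J|\ge2$, and regard $d$ and $\Psi$ also as objects on $\mathbb R^J$. Let $\mathcal L\subseteq\mathbb Z^J$ be the projection of $\mathcal M$. Then $d^\top\mathcal L=\kappa\mathbb Z$ for a positive integer $\kappa$, and we fix $\tau\in\mathcal L$ with $d^\top\tau=\kappa$. Put
$$H:=\{w\in\mathbb R^J:d^\top w=0\},\qquad\Lambda:=\mathcal L\cap H.$$
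Since $d$ is rational, $\Lambda$ has full rank in $H$, and $d^\top\mathbb Z^J=\varepsilon_0\mathbb Z$ for some $\varepsilon_0>0$. By Lemma 2.2 we may define
$$\ell:=\min\{d^\top j:j\in\mathbb Z^J,\ \Psi(j)>0\},\qquad Z:=\{j\in\mathbb Z^J:d^\top j=\ell,\ \Psi(j)>0\}.$$
Fix $j_0\in Z$. With $\gamma_S$ the centred normal density on $H$ with positive definite covariance $S$, let
$$G_S(w):=\sum_{j\in Z}\Psi(j)\,\gamma_S(w-j+j_0),\qquad w\in H.\tag{5}$$
This function is positive, $\Lambda$-periodic, and jointly real analytic in $(S,w)$. The centres and weights in (5) depend on $W,q,d$ only.

**Lemma 2.3** *Suppose that $d$ is the unique maximizer of $v^\top\Sigma v$ over $v\in D$. Put*
$$\sigma^2:=d^\top\Sigma d,\qquad\rho:=(\Sigma d)_J/\sigma^2,\qquad\zeta:=\tau-\kappa\rho\in H,$$
*and let $S$ be the covariance of the $H$-valued variable $\xi_J-(d^\top\xi)\rho$. For each $b\in\mathbb R$ there are $\bar u\in\mathbb R^J$ with $d^\top\bar u=b$ and numbers $c_n>0$ such that*
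$$\frac{F(u,n\kappa)}{c_n}-G_S(u_J-\bar u-n\zeta)\longrightarrow0\qquad(n\to\infty)\tag{6}$$
*uniformly on compact subsets of $\{u\in\mathbb R^s:d^\top u=b\}$. Moreover, $c_n$ has the exact order $n^{-|J|}\exp(-\alpha_n^2/2\sigma^2)$, where $\alpha_n:=n\kappa+\ell-b-d^\top\mathbf 1$.*

**Proof:** Choose $\sigma_1<\sigma$ with $\sigma_1^2>d'^\top\Sigma d'$ for all other vertices $d'$. By (4), replacing $\Phi$ by $\Psi$ changes $F(u,n\kappa)$ by $O(\exp(-n^2\kappa^2/2\sigma_1^2))$, uniformly for bounded $u$. This is negligible against the asserted order of $c_n$. After the replacement only the rows in $J$ matter, and we omit the subscript $J$.

By periodicity,
$$\mathbb E[\Psi(\xi+u)-n\kappa]_+=\sum_{j\in\mathbb Z^J}[\Psi(j)]_+\ \mathbb P\big[\xi\in j+n\tau-u-\mathbf 1+(0,1]^J\big].\tag{7}$$

Let $Pv:=v-(d^\top v)\rho$ be the projection onto $H$ along $\rho$. The variables $d^\top\xi$ and $P\xi$ are uncorrelated, hence independent. So the density of $\xi$ at $v$ is a constant multiple of $\exp(-(d^\top v)^2/2\sigma^2)\,\gamma_S(Pv)$.

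Put $\bar u:=P(j_0-\mathbf 1)+b\rho$. Only points $j$ with $d^\top j=\ell+i\varepsilon_0$, $i=0,1,\dots$, contribute to (7). For $v=j+n\tau-u-\mathbf 1+h$ with $h\in(0,1]^J$ we have
$$d^\top v=\alpha_n+i\varepsilon_0+d^\top h.$$
Take the common constant and the factor $\exp(-\alpha_n^2/2\sigma^2)$ out of (7).

For $i=0$ we have $-Pv=u-\bar u-n\zeta-Ph-(j-j_0)$. Since $\gamma_S$ is even, these terms add up to
$$\int_{(0,1]^J}\exp\Big(-\frac{\alpha_nd^\top h}{\sigma^2}-\frac{(d^\top h)^2}{2\sigma^2}\Big)\,G_S(u-\bar u-n\zeta-Ph)\,dh.\tag{8}$$
All components of $d$ in $J$ are positive. Hence the exponential kernel has total mass $m_n$ of exact order $n^{-|J|}$, and after normalization it converges weakly to the point mass at $0$. As $G_S$ is bounded and uniformly continuous, (8) equals $m_n\big(G_S(u-\bar u-n\zeta)+o(1)\big)$, uniformly in $u$.

For fixed $i\ge1$ and $h$, the points $Pv$ run through a translate of the lattice $\mathbb Z^J\cap H$. The sum of $\gamma_S$ over such a translate is bounded by a constant, and $[\Psi(j)]_+=O(1+i)$. Together, these terms are
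$$O\Big(\sum_{i\ge1}(1+i)\,e^{-\alpha_ni\varepsilon_0/\sigma^2}\Big)=o(m_n).$$
Taking for $c_n$ the product of $m_n$ and the factors removed above completes the proof. $\square$

## 3 Normal Distributions

We first turn (6) into a criterion for freeness. Kronecker's theorem [12, Chapter XXIII] is used in the following form. Suppose that no nonzero linear form on $H$ is integral both on $\Lambda$ and at $\zeta$. Then every tail of the sequence $(n\zeta)_{n\ge1}$ is dense in $H/\Lambda$.

**Lemma 3.1** *In the setting of Lemma 2.3, let the components of $(\Sigma d)_J$ be linearly independent over $\mathbb Q$. Let $U\subset\{u:d^\top u=b\}$ be compact, and suppose that some $w^*\in H$ satisfies*
$$G_S(w^*+u'_J-u_J)<G_S(w^*)\qquad\text{for all distinct }u,u'\in U.\tag{9}$$
*Then $U\cap\mathcal A(\nu_V)=V$ for all nonempty closed $V\subseteq U$. In particular, $U$ is free.*

**Proof:** A linear form that is integral on $\Lambda$ is given by some $\chi\in\mathbb Q^J$. If $\chi^\top\zeta$ is an integer, then $r:=\chi^\top\rho$ is rational. From $d^\top\rho=1$ we get $(\chi-rd)^\top\rho=0$. Rational independence gives $\chi=rd$, so the form vanishes on $H$. Hence Kronecker's theorem applies.

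Clearly $V\subseteq\mathcal A(\nu_V)$. Let $u\in U\setminus V$, and choose a sequence $n\to\infty$ along which $u_J-\bar u-n\zeta\to w^*$ modulo $\Lambda$. Along this sequence, (6) gives
$$\frac{F(u,n\kappa)}{c_n}\to G_S(w^*),\qquad\frac{A_{\nu_V}(n\kappa)}{c_n}\to\max_{u'\in V}G_S(w^*+u'_J-u_J).$$
By (9) and compactness of $V$, the second limit is smaller than the first. Hence $u\notin\mathcal A(\nu_V)$. $\square$

For (9) we need a strict local maximum of $G_S$, so ridges of maximizers must be excluded. The centres and weights in (5) are dictated by the recourse problem and cannot be perturbed. It turns out that varying the covariance is enough.

**Lemma 3.2** *For Lebesgue almost every positive definite $S$, the Hessian of $G_S$ is negative definite at every global maximizer.*

**Proof:** Let $M(S):=\max_wG_S(w)$. We first show that
$$M(S+N)<M(S)\qquad\text{for all positive semidefinite }N\ne0.\tag{10}$$
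We have $G_{S+N}(w)=\mathbb E\,G_S(w+Y)$ with $Y\sim\mathcal N(0,N)$. If (10) failed, $G_S$ would therefore be constant on some line $w+\mathbb Rv$. On this line, (5) takes the form
$$G_S(w+rv)=\sum_ip_i\,e^{-\lambda(r-r_i)^2}$$
with $p_i>0$ and $\lambda>0$. Constancy means that $\sum_ip_ie^{-\lambda r_i^2}e^{2\lambda r_ir}$ is a constant multiple of $e^{\lambda r^2}$. After normalization, a discrete probability measure would have the moment generating function of a nondegenerate normal law. This is impossible, and (10) follows.

Now restrict $S$ to a compact box of positive definite matrices. Countably many such boxes cover all cases. On the box, $M$ is the maximum of an analytic function over a fundamental parallelepiped of $\Lambda$. So it is definable in the o-minimal structure $\mathbb R_{\rm an}$.

We use three standard facts about this structure, see [8]. A definable function is $C^2$ on a definable open subset of full measure. Its derivatives are definable. A definable set of positive measure has an interior point.

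Let $\Omega$ be such an open set for $M$, and let $\nabla M$ be the gradient with respect to the trace inner product. Let $S\in\Omega$, and let $w$ maximize $G_S$. The nonnegative function $S'\mapsto M(S')-G_{S'}(w)$ vanishes at $S$. Together with the heat equation for $\gamma_S$, this gives
$$\nabla M(S)=\nabla_SG_S(w)=\tfrac12\nabla_w^2G_S(w).$$
The right-hand side is negative semidefinite. It remains to show that $\nabla M$ is nonsingular almost everywhere on $\Omega$.

Otherwise it is singular on an open set, and has constant rank on a smaller open set. There we can choose, locally, a $C^1$ field of unit vectors $v(S)\in\ker\nabla M(S)$. Along a solution of $\dot S=v(S)v(S)^\top$ we obtain
$$\frac{d}{dr}M(S(r))=v^\top\nabla M(S(r))\,v=0.$$
But $S(r)-S(0)$ is positive semidefinite with trace $r$ for $r>0$. This contradicts (10). $\square$

**Proposition 3.3** *Assume (A1) and (A2). For Lebesgue almost every positive definite $\Sigma$, the form $v^\top\Sigma v$ has a unique maximizer $d$ on $D$, and there is $\delta>0$ such that the following holds with $J=\{i:d_i>0\}$.*

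*(a) Let $U$ be compact, let $d^\top u$ be constant on $U$, and let $0<\|u_J-u'_J\|\le\delta$ for all distinct $u,u'\in U$. Then $U$ is free.*

*(b) Let $\Theta\subset\mathbb R^s$ and $X$ be compact, with $c^\top x$ and $d^\top(\theta-Tx)$ constant on $\Theta\times X$. Let $(\theta,x)\mapsto(\theta-Tx)_J$ be injective there, with image of diameter at most $\delta$. Then for every closed multifunction $\Gamma:\Theta\to2^X$ there is a benchmark $\nu$ with finite first moment such that*
$$C(\mathcal N(\theta,\Sigma),\nu)=\Gamma(\theta)\qquad\forall\theta\in\Theta.$$

**Proof:** The strictly convex form attains its maximum only at nonzero vertices. Distinct vertices $d,d'\ge0$ satisfy $dd^\top\ne d'd'^\top$, so ties occur only for a null set of $\Sigma$. As there are finitely many vertices, we may fix $d$. If $|J|=1$, then $U$ has at most one point, and (a) follows from Lemma 2.1. Let $|J|\ge2$.

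The linear map $\Sigma\mapsto(\Sigma d)_J$ is onto. So the components of its value are rationally independent for almost all $\Sigma$.

Choose linear coordinates on $\mathbb R^J$ whose last member is $d^\top t$. In these coordinates,
$$\Sigma_{JJ}=\begin{pmatrix}S+\sigma^{-2}hh^\top&h\\h^\top&\sigma^2\end{pmatrix},$$
and $(S,h,\sigma^2)\mapsto\Sigma_{JJ}$ is a diffeomorphism. Hence, for almost all $\Sigma$, the conclusion of Lemma 3.2 holds for the associated $S$.

Take a maximizer $w^*$ of $G_S$ and $\delta>0$ such that $G_S(w^*+w)<G_S(w^*)$ whenever $0<\|w\|\le\delta$. Lemma 3.1 yields (a), and (3) yields (b). $\square$

For simple integer recourse we can determine the exceptional covariances exactly, and $U$ may fill nearly a whole period.

**Proposition 3.4** *Let $s\ge2$ and $\Phi(t)=\sum_{i=1}^sq_i\max\{\lceil t_i\rceil,0\}$, where the $q_i$ are positive integers with greatest common divisor one. Let $\Sigma$ be positive definite with nonnegative entries. The following are equivalent.*

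*(i) The components of $\Sigma q$ are linearly independent over $\mathbb Q$.*

*(ii) Every compact set on which $q^\top u$ is constant, and in which no two distinct points differ by an integer vector, is free.*

**Proof:** Here $W=I$ and $D=\prod_i[0,q_i]$, and the unique maximizer is $d=q$. Thus $J=\{1,\dots,s\}$, $\Psi(t)=q^\top\lceil t\rceil$, $\kappa=\ell=1$, and $\Lambda=\mathbb Z^s\cap H$. With $\Lambda^*$ the dual lattice in $H$, Poisson summation gives
$$G_S(w)=\sum_{\lambda\in\Lambda}\gamma_S(w-\lambda)=\frac1{\det\Lambda}\sum_{\chi\in\Lambda^*}e^{-2\pi^2\chi^\top S\chi}\cos(2\pi\chi^\top w).$$
All coefficients are positive, so the maximizers are exactly the points of $\Lambda$. Lemma 3.1 with $w^*=0$ shows that (i) implies (ii).

Suppose (i) fails, and take $\chi\in\mathbb Z^s\setminus\{0\}$ with $\chi^\top\rho=0$. Since $q^\top\rho=1$, the form $\chi$ does not vanish on $H$. It is integral on $\Lambda$ and at $\zeta$. Let $b=0$ and
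$$O:=\{u\in H:\operatorname{dist}(\chi^\top(u-\bar u),\mathbb Z)>1/4\}.$$
This set is nonempty, open in $H$, and $\Lambda$-periodic. The closed periodic set $\{w\in H:\operatorname{dist}(\chi^\top w,\mathbb Z)\ge1/4\}$ avoids $\Lambda$. Hence there is $M'<G_S(0)$ with
$$G_S(u-\bar u-n\zeta)\le M'\qquad\forall u\in O\ \forall n.$$

Let $U$ consist of the combinations of a basis of $\Lambda$ with coefficients in $[0,1-\varepsilon]$. It satisfies the hypotheses in (ii). For small $\varepsilon>0$, the set $U\cap O$ is infinite, and every point of $H$ is close to $U$ modulo $\Lambda$. We may therefore assume
$$\max_{u\in U}G_S(u-\bar u-n\zeta)\ge\tfrac12\big(M'+G_S(0)\big)\qquad\forall n.$$

For each integer $k\ge0$, pick a maximizer $u^k$ of $F(\cdot,k)$ on $U$. Since $\Phi\ge0$, the point $u^0$ is also a maximizer for all $k<0$. By (6), $u^k\notin O$ for large $k$. So the closure $V$ of $\{u^k:k\ge0\}$ meets $O$ in a finite set, and $V\ne U$.

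Yet every $\nu\in\mathcal P_1(\mathbb Z)$ with $V\subseteq\mathcal A(\nu)$ satisfies $U\subseteq\mathcal A(\nu)$. Hence $U$ is not free. $\square$

We can now state the converse to the closedness theorem for explicit data.

**Proposition 3.5** *Let $m,p\ge1$, $s=m+p+1$, $X=[0,\frac12]^m$, and $\Theta=[0,\frac12]^p$. Let*
$$c=0,\qquad Tx=(x,\,0,\,-\mathbf 1^\top x),\qquad\Phi(t)=\sum_{i=1}^s\max\{\lceil t_i\rceil,0\}.$$
*Let $\mu_\theta$ be the normal law with mean $(0,\theta,-\mathbf 1^\top\theta)$ and covariance $\operatorname{diag}(2^{1/s},2^{2/s},\dots,2^{s/s})$.*

*(a) A multifunction $\Gamma:\Theta\to2^X$ equals $\theta\mapsto C(\mu_\theta,\nu)$ for some $\nu\in\mathcal P_1(\mathbb Z)$ if and only if it is closed.*

*(b) A function $\varphi:\Theta\to[0,\frac12]$ equals $\theta\mapsto\min\{x_1:x\in C(\mu_\theta,\nu)\}$ for some $\nu\in\mathcal P_1(\mathbb Z)$ if and only if it is lower semicontinuous.*

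**Proof:** Necessity follows from continuity of $F$ and compactness of $X$.

The variances are rationally independent because the polynomial $t^s-2$ is irreducible over $\mathbb Q$. The map
$$(\theta,x)\mapsto(-x,\ \theta,\ \mathbf 1^\top x-\mathbf 1^\top\theta)$$
is injective, and its image satisfies the hypotheses in Proposition 3.4(ii). So the image is free, and (3) gives (a). For (b), apply (a) to $\Gamma(\theta):=\{x\in X:x_1\ge\varphi(\theta)\}$. $\square$

For instance, let $m=p=1$, and let $\varphi$ be $0$ on a Cantor set of positive measure and $\frac12$ elsewhere. Then the optimal value is discontinuous on a set of parameters of positive measure. The expectation model with the same data has a Lipschitz continuous optimal value, since its objective is smooth in $(\theta,x)$.

**Remark 3.6** (About the restriction to a hyperplane.) Since $\Phi$ is nondecreasing, $u\in\mathcal A(\nu)$ and $u'\le u$ imply $u'\in\mathcal A(\nu)$. No set with interior points is free. In this sense, the dimension $s-1$ reached in Proposition 3.4, and in Proposition 3.3 when $d>0$, is best possible.

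The hyperplane also arises without being imposed. In Lemma 2.3, the ratio of the numbers $c_n$ for $b'$ and for $b$ tends to infinity if $b'>b$. Since $G_S$ lies between positive constants, $V\subset\{d^\top u=b\}$ implies $\mathcal A(\nu_V)\subseteq\{d^\top u\le b\}$.

Now take the setting of Proposition 3.4(i) with $q=\mathbf 1$, $T=I$, $c=0$, and a full-dimensional axis-parallel cube $X$ of side less than one. Minimize the total stock $\mathbf 1^\top x$. Then every nonempty closed subset of $X$ on which $\mathbf 1^\top x$ is constant is the set of optimal solutions for some benchmark.

**Remark 3.7** (About strict feasibility.) The benchmarks can be chosen so that every feasible point satisfies all dominance inequalities strictly. In Lemma 3.1 write $A:=A_{\nu_V}$, which is positive by (6). Raise the benchmark by one unit with conditional probability $\min\{1,A(a)^2\}$. The resulting function $A'$ satisfies
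$$A(k)<A'(k)\le A(k)+A(k)^2\qquad\forall k\in\mathbb Z.$$
Hence $A'(k)/A(k)\to1$ as $k\to\infty$, and the proof of Lemma 3.1 is unchanged.

**Remark 3.8** (About large variances.) Condition (i) of Proposition 3.4 is invariant under scaling of $\Sigma$. Proposition 3.5 thus holds on the same cubes for arbitrarily large variances. The approximate convexity of expected recourse in this regime [15] does not carry over to the exact feasible sets of (1).

**Remark 3.9** (About integrality and tails.) Both are needed in this section. If integrality is dropped, $F(\cdot,\eta)$ is convex, and so is $\mathcal A(\nu)$. If only finitely many thresholds $k$ are imposed, finitely many analytic inequalities remain. Their solution set in a cube has finitely many connected components [8]. Our benchmarks for nonempty $V$ have unbounded support, as they must, because the costs are unbounded.

## 4 Fixed Benchmarks

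The algorithm in [9] is designed for benchmarks with few realizations. We now show that two realizations already permit arbitrary closed multifunctions, with smooth densities of bounded support. In exchange, the measures depend on the multifunction. Throughout, $\Theta\subset\mathbb R^p$ is compact.

**Proposition 4.1** *Let $s=2m$, $X=[\frac14,\frac34]^m$, $c=0$, $Tx=(x,-x)$, and $\Phi(t)=\sum_i\max\{\lceil t_i\rceil,0\}$. Let $\nu$ have mass $4^{-m}$ at $2m$ and the remaining mass at $2m-1$. For every closed $\Gamma:\Theta\to2^X$ there are measures $\mu_\theta$ on $[0,1]^m\times[-1,0]^m$, with densities that are $C^\infty$ jointly in $(\theta,z)$, such that $C(\mu_\theta,\nu)=\Gamma(\theta)$ for all $\theta\in\Theta$.*

**Proof:** Write $z=(v,-w)$ with $v,w\in(0,1)^m$. Then
$$f(x,z)=|\{i:x_i<v_i\}|+|\{i:w_i<x_i\}|\le2m.$$
The dominance inequality at $\eta=2m-1$ reads
$$\mathbb P[w<x<v]\le4^{-m}.\tag{11}$$
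Conversely, (11) implies first-order dominance, and hence second-order dominance.

Choose a $C^\infty$ density $\varrho$ on $\mathbb R$ that is positive exactly on $(0,1)$ and whose distribution function equals $\frac12e^{t-1/2}$ on $[\frac14,\frac34]$. Under the density $\prod_i\varrho(w_i)\varrho(1-v_i)$, equality holds in (11) for all $x\in X$.

Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function [17]. Multiplying by a cutoff, we obtain a smooth $h\ge0$ with compact support in $\mathbb R^p\times(0,1)^m$ whose zero set within $\Theta\times X$ is the graph of $\Gamma$.

Let $\tilde\varrho$ be a smooth density with compact support in $(0,\frac14)^m$, and consider
$$\prod_{i=1}^m\varrho(w_i)\varrho(1-v_i)+\varepsilon\,\tilde\varrho(w)\,(-1)^m\frac{\partial^mh(\theta,v)}{\partial v_1\cdots\partial v_m}.$$
The second term has integral zero, and its support is a compact set on which the first term is positive. For small $\varepsilon>0$ we thus obtain a probability density for every $\theta$. Under this density, the left-hand side of (11) equals $4^{-m}+\varepsilon h(\theta,x)$. So (11) holds iff $x\in\Gamma(\theta)$. $\square$

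Finally, we turn to linear recourse, where [9] establishes closedness and convexity of the values. These two properties admit a converse as well.

**Proposition 4.2** *Let $s=m+1$, $X=[0,1]^m$, $c=0$, $Tx=(x,0)$, and $\Phi(t)=\|t\|_1$. There is a benchmark $\nu$ with finite first moment, depending on $m$ only, with the following property. For every closed convex-valued $\Gamma:\Theta\to2^X$ there is a weakly continuous family of measures $\mu_\theta$ with finite first moments such that $C(\mu_\theta,\nu)=\Gamma(\theta)$ for all $\theta\in\Theta$.*

**Proof:** Let $R:=m+1$, and draw an index $i\ge1$ with probability $\varepsilon_i$ proportional to $1/i!$. Given $i$, the benchmark takes the two values $(2i\pm1)R$ with equal probability.

If $x^0\notin\Gamma(\theta^0)$, some affine function is positive at $x^0$ and negative on $\Gamma(\theta^0)$. By closedness and compactness, it is negative on $\Gamma(\theta)$ for all $\theta$ near $\theta^0$. Multiply it by a continuous bump function in $\theta$ and rescale. Passing to a countable subcover of the complement of the graph, we obtain continuous functions
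$$h_i(\theta,x)=\alpha_i(\theta)+\beta_i(\theta)^\top x,\qquad|\alpha_i|\le1,\quad\|\beta_i\|_1\le1.$$
All of them are nonpositive on the graph of $\Gamma$, and at each point outside the graph at least one is positive. Enumerate them so that each occurs infinitely often.

Define $\mu_\theta$ as follows. Given $i$, let $z_1,\dots,z_m\in\{0,1\}$ be independent with $\mathbb P[z_j=0]=(1+\beta_{ij}(\theta))/2$, and let
$$z_s:=2iR+\alpha_i(\theta)-\sum_{j=1}^m\frac{1-\beta_{ij}(\theta)}2>0.$$
This family is weakly continuous and has finite first moments. Given $i$, the cost $f(x,z)$ lies in $[(2i-1)R,(2i+1)R]$ and has mean $2iR+h_i(\theta,x)$.

If $x\in\Gamma(\theta)$, this mean is at most $2iR$. Bounding $[\,\cdot-\eta]_+$ by its chord on the interval gives dominance conditionally on each $i$, hence unconditionally.

If $x\notin\Gamma(\theta)$, then for $\eta=(2i-1)R$ we have
$$\mathbb E[f(x,z)-\eta]_+-\mathbb E[a-\eta]_+=\sum_{j\ge i}\varepsilon_jh_j(\theta,x)\ge\varepsilon_ih_i(\theta,x)-2\sum_{j>i}\varepsilon_j.$$
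The last sum is $o(\varepsilon_i)$, while $h_i(\theta,x)$ takes the same positive value for infinitely many $i$. So dominance fails. $\square$
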